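# A short proof of strong convergence of self-adaptive relaxed CQ algorithms for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tong, Ling and Shi proved strong convergence of two self-adaptive relaxed CQ algorithms for the split feasibility problem with multiple output sets in Hilbert spaces. They also treated two algorithms for strongly monotone Lipschitz variational inequalities over its solution set. We give one short proof of all four theorems, under parameter conditions that include theirs. As in their proofs, the problem is consistent and the constraint functions are convex, with subdifferentials bounded on bounded sets. The proof needs no bound on the iterates, no subsequences, no asymptotic regularity and no auxiliary lemma on real sequences. An example in $\ell^2$ shows that the assumption on the subdifferentials cannot be deleted.

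**Keywords** Split feasibility problem · Multiple output sets · Relaxed CQ algorithm · Halpern iteration · Strong convergence

**Mathematics Subject Classification** 47H09 · 47J25 · 65K10 · 90C25

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $C\subset H$ and $Q_i\subset H_i$ be nonempty closed convex sets, and let $A_i:H\to H_i$ be bounded linear operators. The split feasibility problem with multiple output sets (SFPMOS) asks for a point of

$$\Gamma:=C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i). \tag{1}$$

The case $N=1$ goes back to Censor and Elfving [9], and its standard method is Byrne's CQ algorithm [7]. In 2004, Yang [21] replaced the sets in that algorithm by half-spaces containing them. In 2012, López et al. [13] gave step sizes that do not involve the operator norm. Problem (1) was introduced by Reich et al. [15].

In 2024, Tong, Ling and Shi [17] combined these ideas with the selection technique of Yao et al. [22] and with Halpern's iteration [11]. Their main result [17, Theorem 8] states that the resulting algorithm converges strongly to $P_\Gamma u$, the point of $\Gamma$ nearest to a given anchor $u$. Their Theorem 10 gives the same conclusion for a second selection rule. Their Theorems 12 and 13 use Yamada's hybrid steepest descent step [19] to solve the variational inequality

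$$\text{find } p\in\Gamma \text{ such that } \langle Fp,x-p\rangle\ge0\quad\text{for all }x\in\Gamma, \tag{2}$$

where $F$ is Lipschitz continuous and strongly monotone.

The proofs of such results that we know follow a common pattern. One bounds the iterates and derives, with $p=P_\Gamma u$, an estimate of the type

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\langle u-p,x_{n+1}-p\rangle. \tag{3}$$

One then shows that the residuals vanish along suitable subsequences and that the weak cluster points of these subsequences are feasible. A lemma of Xu [18], Maingé [14] or Saejung and Yotkaew [16] finishes the argument. General theorems for strongly quasi-nonexpansive sequences [2, 12] put this pattern in abstract form, so citing them would only move the work elsewhere.

A second approach first proves that $\operatorname{dist}(x_n,\Gamma)\to0$, using the fact that a step taken far from $\Gamma$ makes definite progress. This idea appears in the work of Fukushima [10] and in the quasi-shrinking mappings of Yamada and Ogura [20], and it is the closest ancestor of our argument. It requires regularity that is not assumed in [17]. For instance, Barros et al. [3] work in $\mathbb R^n$, and Cegielski et al. [8] assume bounded regularity and a closed range.

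We observe that definite progress is needed only on *balls that miss $\Gamma$*. On such balls it holds without any further regularity. The contributions of this paper are as follows.

1. We prove Theorems 8 and 10 of [17] together from two short lemmas. The subsequence analysis is replaced by checking whether $x_{n+1}$ lies in a fixed ball around $u$.
2. We obtain Theorems 12 and 13 of [17] from the same lemmas by a change of variables.
3. These proofs assume that the subdifferentials of the constraint functions are bounded on bounded sets. This is not listed in the statement of [17, Theorem 8], but it is used in Step 3 of its proof. We show that the theorem is false without it.

Section 2 collects the standard facts that we use. Section 3 describes the algorithms and proves their convergence. Section 4 contains the example, and Section 5 concludes.

## 2 Preliminaries

For $x,y\in H$ and $\alpha\in\mathbb R$, expanding the squares gives

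$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2. \tag{4}$$

We write $P_S$ for the metric projection onto a nonempty closed convex set $S$. Closed balls may have radius zero.

**Lemma 1** [6] *The following hold in a real Hilbert space.*

(i) *A point $p\in S$ equals $P_Sx$ if and only if $\langle x-p,z-p\rangle\le0$ for all $z\in S$.*

(ii) *Closed balls are weakly compact. Hence a weakly lower semicontinuous real function attains its minimum on each closed ball.*

The next definition and lemma are needed only for problem (2).

**Definition 2** Let $0<\kappa\le L$. An operator $F:H\to H$ is *$L$-Lipschitz* if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y$. It is *$\kappa$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\kappa\|x-y\|^2$ for all $x,y$.

**Lemma 3** (cf. [19]) *Let $F$ be $L$-Lipschitz and $\kappa$-strongly monotone, and let $0<\mu\le\kappa/L^2$. Then $I-\mu F$ is Lipschitz with constant $1-\kappa\mu/2$. If $\Gamma\neq\emptyset$, then (2) has exactly one solution.*

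*Proof* We have

$$\|(I-\mu F)x-(I-\mu F)y\|^2\le(1-2\kappa\mu+\mu^2L^2)\|x-y\|^2,$$

and $1-2\kappa\mu+\mu^2L^2\le1-\kappa\mu\le(1-\kappa\mu/2)^2$. By Lemma 1(i), the solutions of (2) are the fixed points of the contraction $P_\Gamma(I-\mu F)$, so Banach's fixed point theorem applies. □

## 3 Results

To treat all constraints alike, put $H_0=H$, $A_0=I$ and $Q_0=C$. The setting is the one used in [17].

**Assumption 1**

(i) For $0\le i\le N$, we have $Q_i=\{y\in H_i:q_i(y)\le0\}$, where $q_i:H_i\to\mathbb R$ is convex and subdifferentiable everywhere.

(ii) The set $\Gamma$ is nonempty.

(iii) Each $\partial q_i$ is bounded on bounded sets.

Set $f(x)=\max_{0\le i\le N}q_i(A_ix)$, so that $\Gamma=\{x:f(x)\le0\}$. By (i), $f$ is a supremum of continuous affine functions. It is therefore weakly lower semicontinuous.

Given $x_n\in H$, choose any $\eta_i^n\in\partial q_i(A_ix_n)$ and put

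$$Q_i^n=\{y\in H_i:q_i(A_ix_n)+\langle\eta_i^n,y-A_ix_n\rangle\le0\}. \tag{5}$$

The subgradient inequality gives $Q_i\subset Q_i^n$. Define the residuals

$$v_i^n=A_ix_n-P_{Q_i^n}A_ix_n,\qquad r_n=\max_{0\le i\le N}\|v_i^n\|.$$

In this notation, the two selection rules of [17], with parameters $\lambda_n$ and $\rho_n$, read as follows.

**Rule I.** Choose $j\in\{0,\dots,N\}$ with $\|v_j^n\|=r_n$. Set
$$g_n=A_j^*v_j^n,\qquad h_n=\|v_j^n\|^2,\qquad \theta_n=\begin{cases}\lambda_n,&j=0,\\ \rho_n,&j\ge1.\end{cases}$$

**Rule II.** Choose $j\in\{1,\dots,N\}$ maximizing $\|v_0^n+A_j^*v_j^n\|$. Set
$$g_n=v_0^n+A_j^*v_j^n,\qquad h_n=\|v_0^n\|^2+\|v_j^n\|^2,\qquad\theta_n=\rho_n/2.$$

Under either rule, the relaxed CQ step is

$$y_n=x_n-\theta_n\frac{h_n}{\|g_n\|^2}\,g_n,\qquad\text{with }y_n=x_n\text{ if }g_n=0. \tag{6}$$

By (5) and (10) below, $g_n=0$ holds exactly when $r_n=0$, that is, when $x_n\in\Gamma$. The algorithms of [17] stop in that event, so their convergence theorems concern the runs that never stop. Convention (6) leaves those runs unchanged and continues the others.

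Our condition on the relaxation parameters is

$$0<\liminf_{n\to\infty}\theta_n\le\limsup_{n\to\infty}\theta_n<2. \tag{7}$$

For Rule II this is condition (C2) of [17, Theorem 10]. Theorems 8, 12 and 13 of [17] keep $\lambda_n$ and $\rho_n$ in compact subintervals of $(0,1)$, which implies (7).

### 3.1 The two algorithms for the SFPMOS

**Algorithms 1 and 2** [17]. Take $u,x_1\in H$. Given $x_n$, compute $y_n$ from (6), using Rule I for Algorithm 1 and Rule II for Algorithm 2. Then set

$$x_{n+1}=\alpha_nu+(1-\alpha_n)y_n. \tag{8}$$

The proof rests on the following property of real numbers $D_n$ attached to a sequence $\{x_n\}$.

> **(P)** $D_n\ge0$ for all $n$. Moreover, for each closed ball $B$ with $B\cap\Gamma=\emptyset$ there is $\sigma>0$ such that $D_n\ge\sigma$ whenever $x_n\in B$.

The first lemma derives (P) from the usual one-step estimates for relaxed CQ methods (cf. [13, 17, 21]).

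**Lemma 4** *Let Assumption 1 hold and let $p\in\Gamma$. Let $\{x_n\}$ be any sequence in $H$, and let $y_n$ be given by (6), with $\theta_n(2-\theta_n)\ge\delta>0$ for all $n$. Then $D_n=\|x_n-p\|^2-\|y_n-p\|^2$ satisfies* (P).

*Proof* Since $A_ip\in Q_i^n$, Lemma 1(i) gives

$$\|v_i^n\|^2\le\langle v_i^n,A_ix_n-A_ip\rangle=\langle A_i^*v_i^n,x_n-p\rangle,\qquad0\le i\le N. \tag{9}$$

Put $M=1+\max_{1\le i\le N}\|A_i\|^2$. Under either rule,

$$\|g_n\|^2\le Mh_n,\qquad h_n\le\langle g_n,x_n-p\rangle,\qquad r_n^2\le\|g_n\|\,\|x_n-p\|. \tag{10}$$

The first inequality follows from the Cauchy–Schwarz inequality, and the second from (9). Under Rule I the third follows from the second, because $r_n^2=h_n$. Under Rule II, (9) and the choice of $j$ give, for every $i\ge1$,

$$\|v_0^n\|^2+\|v_i^n\|^2\le\langle v_0^n+A_i^*v_i^n,x_n-p\rangle\le\|g_n\|\,\|x_n-p\|.$$

If $g_n\ne0$, then expanding $\|y_n-p\|^2$ and using (10) yields

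$$D_n\ge\theta_n(2-\theta_n)\frac{h_n^2}{\|g_n\|^2}\ge\frac{\delta}{M^2}\|g_n\|^2. \tag{11}$$

If $g_n=0$, then $D_n=0$. Thus $D_n\ge0$ for all $n$.

Now let $B$ be a closed ball that misses $\Gamma$. By Lemma 1(ii), $a:=\min_Bf>0$. By Assumption 1(iii), there is $K>0$ such that $\|x_n-p\|\le K$ and $\|\eta_i^n\|\le K$ for all $i$ whenever $x_n\in B$. For such $n$, the inclusion $A_ix_n-v_i^n\in Q_i^n$ and (5) give

$$a\le f(x_n)\le\max_i\langle\eta_i^n,v_i^n\rangle\le Kr_n.$$

Hence $\|g_n\|\ge a^2/K^3$ by (10), and $D_n\ge\delta a^4/(M^2K^6)$ by (11). □

The second lemma replaces the whole subsequence argument. In contrast to (3), it measures the error before the averaging step, and it keeps the negative term of (4).

**Lemma 5** *Let $\Gamma\ne\emptyset$, $u\in H$ and $p=P_\Gamma u$. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Suppose that*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)w_n,$$

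*where $w_n\in H$ and $D_n=\|x_n-p\|^2-\|w_n-p\|^2$ satisfies* (P). *Then $x_n\to p$.*

*Proof* Put $d=\|u-p\|$ and $s_n=\|w_n-p\|^2$. By (4),

$$s_{n+1}+D_{n+1}=\|x_{n+1}-p\|^2=(1-\alpha_n)s_n+\alpha_n\bigl(d^2-(1-\alpha_n)\|w_n-u\|^2\bigr). \tag{12}$$

Since $\|x_{n+1}-u\|^2=(1-\alpha_n)^2\|w_n-u\|^2\le(1-\alpha_n)\|w_n-u\|^2$, we obtain

$$s_{n+1}\le(1-\alpha_n)s_n+\Bigl[\alpha_n\bigl(d^2-\|x_{n+1}-u\|^2\bigr)-D_{n+1}\Bigr]. \tag{13}$$

Fix $\varepsilon>0$ and let $B=\{x:\|x-u\|^2\le d^2-\varepsilon\}$. This set misses $\Gamma$, because $d=\operatorname{dist}(u,\Gamma)$. Take $\sigma$ from (P), or $\sigma=1$ if $B$ is empty. Choose $m$ such that $\alpha_nd^2\le\sigma$ for all $n\ge m$.

Let $n\ge m$. If $x_{n+1}\in B$, the bracket in (13) is at most $\alpha_nd^2-\sigma\le0$. If $x_{n+1}\notin B$, it is at most $\alpha_n\varepsilon$. In both cases $s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)$, and therefore

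$$s_{n+1}\le\varepsilon+s_m\prod_{k=m}^n(1-\alpha_k).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. As $\varepsilon$ is arbitrary, $s_n\to0$. By (12), $\|x_{n+1}-p\|^2\le s_n+\alpha_nd^2\to0$. □

The following theorem contains Theorems 8 and 10 of [17].

**Theorem 6** *Let Assumption 1 and (7) hold. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then every sequence generated by Algorithm 1 or Algorithm 2 converges strongly to $P_\Gamma u$.*

*Proof* By (7), after discarding finitely many indices we have $\inf_n\theta_n(2-\theta_n)>0$. Apply Lemma 4 with $p=P_\Gamma u$, and then Lemma 5 with $w_n=y_n$. □

### 3.2 The two algorithms for variational inequalities over the solution set

**Algorithms 3 and 4** [17]. Take $x_1\in H$. Given $x_n$, compute $y_n$ from (6), using Rule I for Algorithm 3 and Rule II for Algorithm 4. Then set

$$x_{n+1}=(I-\gamma\beta_nF)y_n. \tag{14}$$

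The following theorem contains Theorems 12 and 13 of [17], which also require $\gamma<2\kappa/L^2$.

**Theorem 7** *Let Assumption 1 and (7) hold, and let $F:H\to H$ be $L$-Lipschitz and $\kappa$-strongly monotone. Let $\gamma>0$, and let $\{\beta_n\}\subset(0,1)$ satisfy $\beta_n\to0$ and $\sum_n\beta_n=\infty$. Then every sequence generated by Algorithm 3 or Algorithm 4 converges strongly to the unique solution $p$ of (2).*

*Proof* After discarding finitely many indices, we have $\inf_n\theta_n(2-\theta_n)>0$ and $\gamma\beta_n\le\kappa/L^2$ for all $n$. Put

$$G_n=I-\gamma\beta_nF,\qquad\alpha_n=\frac{\kappa\gamma\beta_n}{2},\qquad u=p-\frac2\kappa Fp,\qquad w_n=p+\frac{G_ny_n-G_np}{1-\alpha_n}.$$

Then $\alpha_n\in(0,\tfrac12]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. By (2) and Lemma 1(i), $p=P_\Gamma u$. Since $G_np=\alpha_nu+(1-\alpha_n)p$, we have

$$x_{n+1}=G_ny_n=\alpha_nu+(1-\alpha_n)w_n.$$

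Lemma 3 gives $\|w_n-p\|\le\|y_n-p\|$, so

$$\|x_n-p\|^2-\|w_n-p\|^2\ge\|x_n-p\|^2-\|y_n-p\|^2.$$

The right side satisfies (P) by Lemma 4, and hence so does the left side. Lemma 5 gives $x_n\to p$. □

**Remark 1**

- The proofs do not first establish that $\{x_n\}$ is bounded, that $r_n\to0$ or that $x_{n+1}-x_n\to0$. The weak topology enters only through the inequality $\min_Bf>0$, which does not involve the iterates.
- Lemma 5 uses (P) only for balls centred at $u$ with radius less than $\operatorname{dist}(u,\Gamma)$. In Theorem 6 it is therefore enough that each $\partial q_i$ be bounded on $A_i(B)$ for each such ball $B$.
- Aoyama and Kimura [1] derived the convergence of hybrid steepest descent from that of Halpern's iteration for nonexpansive mappings. Theorem 7 follows the same idea. Here the reduction is a substitution, because (P) involves $w_n$ only through $\|w_n-p\|$.

## 4 An example

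Assumption 1(iii) is automatic in finite dimensions. We now show that it cannot be deleted in general, even for the parameters allowed in [17, Theorem 8]. This section is not needed for the proofs above.

Increasing even powers of the coordinates were used in [4, Example 7.11]. In [5, Example 3.2] they give a subgradient projector for which demiclosedness fails. We combine them with affine pieces to obtain a run of Algorithm 1 that stays away from $\Gamma$.

**Example 1** Let $H=H_1=\ell^2$, with standard basis $e_0,e_1,\dots$ and coordinates $x(k)$. Take $N=1$, $A_1=I$, $q_1\equiv-1$ and

$$q_0(x)=\sup_{k\ge1}\max\bigl\{1-x(0)-x(k),\ (32\,x(k))^{2k}\bigr\}.$$

This function is finite because $x(k)\to0$. It is also convex and lower semicontinuous. A finite lower semicontinuous convex function on a Hilbert space is subdifferentiable everywhere [6]. Moreover $\Gamma=\{te_0:t\ge1\}$. Thus parts (i) and (ii) of Assumption 1 hold.

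Run Algorithm 1 with $u=x_1=0$, $\lambda_n=\rho_n=\frac12$ and $\alpha_n=\frac1{n+1}$. Then $v_1^n=0$, and whenever $q_0(x_n)>0$,

$$y_n=x_n-\frac{q_0(x_n)}{2\|\eta_0^n\|^2}\,\eta_0^n,\qquad x_{n+1}=\frac n{n+1}\,y_n.$$

We choose the subgradients inductively, keeping three properties: $x_n$ has nonnegative coordinates, $x_n(0)<1$, and $x_n(k)=0$ for $k\ge n$. They imply that $q_0(x_n)$ is positive and equals the largest of the numbers $1-x_n(0)$ and $(32\,x_n(k))^{2k}$, $1\le k<n$.

*Case 1: $q_0(x_n)=1-x_n(0)$.* We call step $n$ *affine*. Take $\eta_0^n=-(e_0+e_n)$, which is the gradient of an active affine piece. Then

$$y_n=x_n+\tfrac14\bigl(1-x_n(0)\bigr)(e_0+e_n).$$

*Case 2: $q_0(x_n)>1-x_n(0)$.* Take for $\eta_0^n$ the gradient of an active power, say the one with index $k$. Then $y_n$ is obtained from $x_n$ by multiplying coordinate $k$ by $1-\frac1{4k}$.

Both cases preserve the three properties, so the algorithm never stops.

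We claim that $x_n(0)\le\frac12$ at every affine step $n$. Step 1 is affine and $x_1(0)=0$. Suppose that step $k$ is affine with $x_k(0)\le\frac12$. Then $y_k(0)\le\frac58$ and $y_k(k)\ge\frac18$. Let $n>k$ be the next affine step, if there is one. If $n\le2k$, Bernoulli's inequality gives

$$x_n(k)\ge\frac kn\Bigl(1-\frac1{4k}\Bigr)^{k}y_k(k)\ge\frac12\cdot\frac34\cdot\frac18>\frac1{32}.$$

Then $q_0(x_n)>1$, which is impossible at an affine step. Hence $n>2k$ and $x_n(0)=\frac kn\,y_k(0)\le\frac5{16}$. This proves the claim.

Coordinate $0$ increases only at affine steps, and after such a step it is at most $\frac58$. Therefore $x_n(0)\le\frac58$ and

$$\operatorname{dist}(x_n,\Gamma)\ge\tfrac38\quad\text{for all }n.$$

**Remark 2** Algorithm 3 generates the same sequence when $F=I$, $\gamma=1$ and $\beta_n=\frac1{n+1}$. So Assumption 1(iii) cannot be deleted from Theorem 7 either.

## 5 Conclusions

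For consistent problems whose convex constraint functions have subdifferentials bounded on bounded sets, the four convergence theorems of Tong, Ling and Shi follow from two facts. On any closed ball that misses the solution set, a relaxed CQ step reduces the squared distance to a given solution by at least a fixed amount. This property alone makes a Halpern iteration with vanishing, nonsummable weights converge to the solution nearest to the anchor. Without the assumption on the subdifferentials, the iterates can remain at a positive distance from the solution set.
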